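# Uniqueness and limiting form of $D$-optimal designs for smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $D$-criterion of Dette, Melas and Pepelyshev for a smoothing spline with $n$ design points, a penalty on the $m$th derivative ($m<n$) and smoothing parameter $\lambda\ge0$. These authors proved that the optimal design is unique and symmetric if $m=1$ and $\lambda=0$. We prove uniqueness and symmetry in three situations: for all $m$ and $n$ if $\lambda=0$; for all $n$ and $\lambda$ if $m\le2$, which includes the cubic smoothing spline; and for all $m$ and $\lambda$ if $n\ge(11m-4)/3$. In each of them the criterion is strictly log-concave. For large $m$ and $\lambda$, log-concavity fails when $n\le4m/3$. We also show for $n\ge m+2$ and every $\lambda$ that the points of any $D$-optimal design on $[-1,1]$ lie within $8\sqrt m/(n-m-1)$ of the Gauss–Lobatto points.

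Keywords and Phrases: Smoothing spline, $D$-optimal design, total positivity, determinantal distribution, Gauss–Lobatto points

AMS Subject Classification: Primary 62K05; Secondary 65D10, 41A15

# 1 Introduction

Suppose that a function $f$ is observed according to the model

$$Y_i=f(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with independent, centered errors of equal variance, and that the design $T=\{t_1<\dots<t_n\}\subset[-1,1]$ can be chosen by the experimenter. For $1\le m<n$ the smoothing spline is the minimizer of

$$\sum_{i=1}^n(Y_i-f(t_i))^2+\lambda\int_{-1}^1|f^{(m)}(t)|^2dt.\tag{1.2}$$

It is a natural spline of degree $2m-1$ with knots at the design points [see Wahba (1990) or Eubank (1999)]. The value $\lambda=0$ stands for the interpolating natural spline. Since the space of splines changes with the design, the convex theory of optimal design for linear models does not apply.

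Dette, Melas and Pepelyshev (2011) constructed a basis of the natural splines and defined a $D$-criterion for estimating the coefficients in this basis. They showed that an optimal design contains both boundary points and is symmetric provided that it is unique. Their Theorem 4.6 gives an explicit form of the criterion and proves uniqueness for $m=1$ and $\lambda=0$, that is, for piecewise linear interpolation. For $m=2$ or $\lambda>0$ they computed designs numerically and observed that these hardly depend on $m$ or $\lambda$. We are not aware of any later uniqueness result for this criterion.

Concavity in the design points is a classical tool for related problems. For the Vandermonde determinant it goes back to the electrostatic problem of Stieltjes [see Szegő (1975), Section 6.7]. The solution of that problem is also the $D$-optimal design for polynomial regression [see Hoel (1958)]. Karvonen, Särkkä and Tanaka (2021) use convexity to find approximate Fekete points for the Gaussian kernel. Dette and Solinus (2026) obtain unique optimal designs for predicting Brownian motion and other Markov processes from observations without error. These results do not cover the criterion considered here.

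In this paper we extend Theorem 4.6 of Dette, Melas and Pepelyshev (2011) to splines of higher degree and to positive smoothing parameters. Section 2 gives a product formula for the criterion. One factor is a sum over subsets of the design, and this sum need not be log-concave. In Section 3 we bound the mixed logarithmic derivatives of its terms and prove a variance inequality which controls the effect of the summation. The main results are in Section 4. Theorem 4.1 establishes uniqueness and symmetry if $\lambda=0$, if $m\le2$, or if $n\ge(11m-4)/3$. For each $m\ge3$ this leaves finitely many sample sizes for which uniqueness with $\lambda>0$ is not decided here. Theorem 4.2 compares the optimal designs for $n\ge m+2$ with the Gauss–Lobatto points, uniformly in $\lambda$. Two examples are given in Section 5.

# 2 A product formula for the $D$-criterion

For $T=\{t_1<\dots<t_n\}$ let

$$F=(t_i^{j-1})_{i,j=1}^n,\qquad \Delta(T)=\det F=\prod_{i<j}(t_j-t_i).$$

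Let $F_m$ consist of the first $m$ columns of $F$, and let $Z$ consist of the last $n-m$ rows of $F^{-1}$, so that $ZF_m=0$. The basis of Dette, Melas and Pepelyshev (2011) is

$$\varphi_i(t)=t^{i-1}\quad(i\le m),\qquad \varphi_{m+i}(t)=\Delta(T)\sum_{j=1}^nZ_{ij}(t-t_j)_+^{2m-1}\quad(i\le n-m).\tag{2.1}$$

With $X=(\varphi_j(t_i))_{i,j}$ and $B=(\int\varphi_i^{(m)}\varphi_j^{(m)})_{i,j}$, a design is called $D$-optimal if it maximizes the determinant of

$$M(T)=X^TX+\lambda B.$$

This criterion depends on the basis, and all our statements refer to (2.1).

For any set $T$ of $n\ge m$ real numbers define

$$R=\Big(\frac{(-1)^m|t_i-t_j|^{2m-1}}{2(2m-1)!}\Big)_{i,j=1}^n,\qquad P_\lambda(T)=(-1)^m\det\begin{pmatrix}R+\lambda I&F_m\\F_m^T&0\end{pmatrix},\tag{2.2}$$

and write $P=P_0$. On ordered $n$-tuples $P$ is a polynomial. It is invariant under translation and reflection of $T$, vanishes when two points merge, and is homogeneous of degree

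$$d_n=(2m-1)n-m^2.$$

If $|S|=m$, then $P(S)=\Delta(S)^2$. We use the same formula as a definition for $|S|<m$, where an empty product equals 1. The principal submatrix of a matrix $C$ with index set $J$ is denoted by $C_J$, and subsets of $T$ are identified with their index sets.

**Lemma 2.1.** *Let $n>m$ and $\lambda\ge0$. Then $P(T)>0$ and*

$$\det M(T)=\{(2m-1)!\}^{2(n-m)}\,\Delta(T)^{2(n-m-1)}P(T)P_\lambda(T),\tag{2.3}$$

$$P_\lambda(T)=\sum_{S\subset T,\ |S|\ge m}\lambda^{n-|S|}P(S).\tag{2.4}$$

*Moreover, let $\Omega$ be the symmetric matrix for which $y^T\Omega y$ is the minimum of $\int_{\mathbb R}|f^{(m)}|^2$ subject to $f(t_i)=y_i$, $i=1,\dots,n$. Then $\Omega$ has rank $n-m$, and*

$$P(S)/P(T)=\det\Omega_{T\setminus S}\qquad(|S|\ge m).\tag{2.5}$$

**Proof.** If $F_m^Tc=0$, the function

$$s_c(t)=\frac{(-1)^m}{(2m-1)!}\sum_jc_j(t-t_j)_+^{2m-1}$$

is a natural spline. For two such vectors $c,\tilde c$, integration by parts gives

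$$\int s_c^{(m)}s_{\tilde c}^{(m)}=\sum_i\tilde c_is_c(t_i)=\tilde c^TRc,$$

where the last step uses $\sum_{i,j}\tilde c_ic_j(t_i-t_j)^{2m-1}=0$. Hence $N=ZRZ^T$ is positive definite. With $\gamma=(-1)^m(2m-1)!\,\Delta(T)$ we obtain

$$F^{-1}X=\begin{pmatrix}I&*\\0&\gamma N\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&\gamma^2N\end{pmatrix}=X^TZ^TN^{-1}ZX.$$

Natural splines minimize the roughness among interpolants, so $\Omega=Z^TN^{-1}Z$. It also follows that

$$\det M(T)=(\det X)^2\det(I+\lambda\Omega)=\Delta(T)^2\gamma^{2(n-m)}\det N\,\det(N+\lambda ZZ^T).$$

Multiplying the bordered matrix in (2.2) by $\operatorname{diag}(F^{-1},I)$ on the left and by its transpose on the right yields

$$P_\lambda(T)=\Delta(T)^2\det(N+\lambda ZZ^T).\tag{2.6}$$

This proves $P(T)>0$ and (2.3). Formula (2.4) is the expansion of (2.2) in powers of $\lambda$. Finally, the solution of $Rc+F_mb=y$, $F_m^Tc=0$ has $c=\Omega y$. Thus $\Omega$ is the upper left block of the inverse of the bordered matrix for $\lambda=0$, and (2.5) is Jacobi's formula for complementary minors. □

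For $m\le2$ we may use scaled consecutive divided differences in place of the rows of $Z$ in the congruence leading to (2.6). With $h_i=t_{i+1}-t_i$ this gives

$$P(T)=\prod_ih_i\quad(m=1),\qquad P(T)=\Big(\prod_ih_i^2\Big)\det H\quad(m=2).\tag{2.7}$$

Here $H$ is the Gram matrix of the hat functions at $t_2,\dots,t_{n-1}$. It is tridiagonal, with $H_{ii}=(h_{i-1}+h_i)/3$ and $H_{i,i+1}=h_i/6$.

# 3 Inequalities for spline determinants

The following bound is the main tool of the paper. Its constant does not depend on $m$. The proof uses classical sign-counting techniques [see Karlin (1968) or de Boor and Schoenberg (1976)].

**Theorem 3.1.** *For $n\ge m$ and $i\ne j$ we have*

$$0\le w_{ij}(T):=(t_i-t_j)^2\,\frac{\partial^2\log P(T)}{\partial t_i\,\partial t_j}\le4.\tag{3.1}$$

**Proof.** The cases $m=1$ and $n=m$ follow from the explicit formulas, so let $n>m\ge2$ and $i<j$. Choose $L$ with $T\subset(-L,L)$. Let $K=K_L$ be the Green's function of $(-1)^md^{2m}/dt^{2m}$ under the boundary conditions

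$$f^{(l)}(\pm L)=0,\qquad l=0,\dots,m-1.\tag{3.2}$$

It is the reproducing kernel for the squared norm $\int|f^{(m)}|^2$ under (3.2), and it is of class $C^{2m-2}$. We use the known fact that $K$ is totally nonnegative: $\det(K(x_a,y_b))_{a,b}\ge0$ for all increasing sequences $(x_a)$, $(y_b)$ of equal length [see Karlin (1968), Chapter 10, and Karlin (1971)]. We first prove (3.1) with $\det K(T)$ in place of $P(T)$, where $K(T)=(K(t_k,t_l))_{k,l}$. Then we let $L\to\infty$.

Define

$$A=K(T)^{-1},\qquad \ell_k(t)=\sum_lK(t,t_l)A_{lk},\qquad G(t,u)=K(t,u)-\sum_l\ell_l(t)K(t_l,u).$$

Then $\ell_k(t_l)=\delta_{kl}$, and $G$ vanishes if one of its arguments is in $T$. Let $\sigma(t)=(-1)^{\#\{l:\,t_l<t\}}$. By Schur's determinant formula, a minor of $G$ equals a minor of $K$, with the points of $T$ added to its rows and columns, divided by $\det K(T)$. Sorting these rows and columns shows that

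$$\sigma(t)\sigma(u)G(t,u)\ \text{ is totally nonnegative.}\tag{3.3}$$

Differentiation of the determinant gives

$$\frac{\partial^2\log\det K(T)}{\partial t_i\,\partial t_j}=2\xi+2\eta,\qquad \xi=A_{ij}\,\partial_1\partial_2G(t_i,t_j),\quad\eta=-\ell_j'(t_i)\ell_i'(t_j).$$

The assertion for $\det K(T)$ therefore follows from

(a) $0\le\xi\le\eta$,

(b) $\eta\le(t_j-t_i)^{-2}$.

*Proof of (a).* We have $(-1)^{i+j}A_{ij}\ge0$ by Cramer's rule. Applying (3.3) at $(t_i+\epsilon,t_j+\epsilon)$ and letting $\epsilon\downarrow0$ gives $(-1)^{i+j}\partial_1\partial_2G(t_i,t_j)\ge0$. Hence $\xi\ge0$.

Let $\tilde G$ be defined like $G$, but for the set $T\setminus\{t_i,t_j\}$. With $C=(A_{\{i,j\}})^{-1}$, block elimination gives

$$\tilde G(t,u)=G(t,u)+(\ell_i(t),\ell_j(t))\,C\,(\ell_i(u),\ell_j(u))^T.$$

The sign function belonging to $\tilde G$ is constant near $t_i$ and near $t_j$. By the analogue of (3.3), the minor of $\tilde G$ with rows $t_i,t_i+\epsilon$ and columns $t_j,t_j+\epsilon$ is nonnegative. Dividing it by $\epsilon^2$ and passing to the limit, we find

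$$0\le\det\left[\begin{pmatrix}1&0\\\ell_i'(t_i)&\ell_j'(t_i)\end{pmatrix}C\begin{pmatrix}0&\ell_i'(t_j)\\1&\ell_j'(t_j)\end{pmatrix}+\begin{pmatrix}0&0\\0&\partial_1\partial_2G(t_i,t_j)\end{pmatrix}\right]=(\eta-\xi)\det C.$$

Since $\det C>0$, this proves (a).

*Proof of (b).* The function $f_k(t)=(t-t_k)\ell_k(t)$ satisfies (3.2) and vanishes on $T$. Its distributional derivative of order $2m$ is $2m\,\ell_k^{(2m-1)}$ plus a measure supported on $T$. We represent $f_k$ by the Green's function and subtract its interpolant $\sum_lf_k(t_l)\ell_l=0$. This gives

$$f_k(t)=2m(-1)^m\int_{-L}^LG(t,u)\,\ell_k^{(2m-1)}(u)\,du.$$

Differentiation at $t_l$ yields

$$\delta_{lk}+(t_l-t_k)\ell_k'(t_l)=2m(-1)^{l+k}\int_{-L}^L\Gamma_l(u)\Lambda_k(u)\,du,\tag{3.4}$$

where

$$\Gamma_l(u)=(-1)^l\sigma(u)\,\partial_1G(t_l,u),\qquad\Lambda_k(u)=(-1)^{m+k}\sigma(u)\,\ell_k^{(2m-1)}(u).$$

The determinant of the left side of (3.4) for $l,k\in\{i,j\}$ equals $1-(t_j-t_i)^2\eta$. By the Cauchy–Binet formula it suffices to show, for $u<u'$ outside $T$, that

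$$\Gamma_i(u)\Gamma_j(u')\ge\Gamma_i(u')\Gamma_j(u),\qquad\Lambda_i(u)\Lambda_j(u')\ge\Lambda_i(u')\Lambda_j(u).\tag{3.5}$$

The first inequality follows from (3.3) with rows $t_i+\epsilon,t_j+\epsilon$, after division by $\epsilon^2$.

For the second, put $t_0=-L$ and $t_{n+1}=L$, and let $\Lambda_{k,r}$ be the constant value of $\Lambda_k$ on $(t_r,t_{r+1})$, $r=0,\dots,n$. The jump of $(-1)^m\ell_k^{(2m-1)}$ at $t_l$ is $A_{lk}$. Therefore

$$\Lambda_{k,l-1}+\Lambda_{k,l}=(-1)^{k+l}A_{lk}.\tag{3.6}$$

In what follows, sign changes are counted after zeros have been discarded. Let $x\in\mathbb R^n$ have no zero entries and $\nu$ sign changes. Then $s=\sum_k(-1)^kx_k\ell_k$ is not identically zero and has at least $n-1-\nu$ sign changes. By (3.2) and Rolle's theorem, each of the first $m$ differentiations adds at least one sign change. Each of the next $m-1$ removes at most one. So the $n+1$ values of $s^{(2m-1)}$ have at least $n-\nu$ sign changes, and the sequence $(\sum_kx_k\Lambda_{k,r})_{r=0}^n$ has at most $\nu$. By approximation this conclusion also holds if $x$ has zero entries.

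Taking a unit vector for $x$ and using (3.6) with $l=k$, we see that all $\Lambda_{k,r}$ are nonnegative. Now take $x$ supported on $\{i,j\}$. The vectors $p_r=(\Lambda_{i,r},\Lambda_{j,r})$ lie in the first quadrant, and their sequence crosses each line through the origin at most once. The polar angles of the nonzero $p_r$ are therefore monotone in $r$. Hence the determinants $\det(p_r,p_{r'})$, $r<r'$, are all nonnegative or all nonpositive. By (3.6),

$$\det(p_{i-1}+p_i,\ p_{j-1}+p_j)=A_{ii}A_{jj}-A_{ij}^2>0.$$

Since $i\le j-1$, they are all nonnegative. This proves (3.5) and (b).

*Passage to the limit.* The number $y^TK_L(T)^{-1}y$ is the minimal roughness of an interpolant of $y$ satisfying (3.2), so it is at least $y^T\Omega y$. Multiply the natural interpolating spline by $\chi(t/L)$, where $\chi$ is smooth, is supported in $(-1,1)$ and equals 1 near 0. Outside $[t_1,t_n]$ the spline has degree less than $m$, so this adds $O(1/L)$ to its roughness. Thus $K_L(T)^{-1}\to\Omega$.

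Let $S$ consist of the first $m$ points of $T$. Jacobi's formula and (2.5) give

$$\det K_L(S)/\det K_L(T)\to P(S)/P(T).$$

We also have $K_L(t,u)=L^{2m-1}K_1(t/L,u/L)$. Taking divided differences in rows and columns shows that

$$L^{-m^2}\det K_L(S)\to c\,\Delta(S)^2,\qquad c=\det\Big(\frac{\partial_1^k\partial_2^lK_1(0,0)}{k!\,l!}\Big)_{k,l=0}^{m-1}.$$

The constant $c$ is positive, being the Gram determinant of linearly independent functionals. Consequently $L^{-m^2}\det K_L(T)\to cP(T)$ for each $T$. The bounds for the mixed derivative, integrated over small rectangles in $(t_i,t_j)$, are preserved under this pointwise limit. As $\log P$ is smooth, (3.1) follows. □

From now on we fix $v\in\mathbb R^n$. For functions of the design, a prime denotes the derivative at $\epsilon=0$ along $t_i+\epsilon v_i$. For $S\subset T$ we write

$$a_{ij}=\frac{v_i-v_j}{t_i-t_j},\qquad\|a\|^2=\sum_{i<j}a_{ij}^2,\qquad g(S)=(\log P(S))',\qquad W(S)=-(\log P(S))''.$$

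By translation invariance the Hessian of $\log P$ has zero row sums. By Euler's identity it maps the vector of points to minus the gradient. Hence, for $|S|\ge m$ and with sums over the pairs $i<j$ in $S$,

$$g(S)=\sum w_{ij}(S)a_{ij},\qquad W(S)=\sum w_{ij}(S)a_{ij}^2,\qquad\sum w_{ij}(S)=d_{|S|}.\tag{3.7}$$

In particular, $\log P$ is concave. The next two lemmas describe how $g$ changes when a point is added.

**Lemma 3.2.** *Let $|S|\ge m-1$ and $i\notin S$. Then*

$$g(S\cup\{i\})-g(S)=\sum_{j\in S}b_ja_{ij},\qquad b_j=(t_j-t_i)\frac{\partial}{\partial t_j}\log\frac{P(S\cup\{i\})}{P(S)},$$

*where $0\le b_j\le4$, $\sum_jb_j\le2m-1$ and $\sum_jb_j^2\le8m-7$.*

**Proof.** The representation follows from translation invariance. If $|S|=m-1$, every $b_j$ equals 2 and the bounds are clear. Let $|S|\ge m$. Then $\sum_jb_j=2m-1$ by homogeneity.

We first determine the effect of a distant point $z\to-\infty$. By (2.5), $P(S)/P(S\cup\{z\})$ is the minimum of $\|f^{(m)}\|_2^2$ subject to $f(z)=1$ and $f=0$ on $S$. Let $s_1$ be the smallest point of $S$. Each $f^{(l)}$ with $l<m$ has a zero in the convex hull of $S$, so $|f^{(l)}(s_1)|\le C_S\|f^{(m)}\|_2$. Taylor's formula at $s_1$ and the Cauchy–Schwarz inequality give

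$$1\le(c_m+o(1))\,|z|^{2m-1}\|f^{(m)}\|_2^2,\qquad c_m^{-1}=(2m-1)\{(m-1)!\}^2.$$

Equality holds asymptotically if $f$ vanishes to the right of $s_1$ and $f^{(m)}(u)$ is proportional to $(u-z)_+^{m-1}$ to the left of $s_1$. So the polynomial $P(S\cup\{z\})$ has leading term $c_m(-z)^{2m-1}P(S)$ in $z$. It follows that

$$\partial_{t_j}\log P(S\cup\{z\})\to\partial_{t_j}\log P(S).\tag{3.8}$$

Suppose that $t_j>t_i$. Let $u_1<\dots<u_k=t_i$ be the points of $S\cup\{t_i\}$ not exceeding $t_i$, and let $u_0=z<u_1$. For $l=1,\dots,k$ in turn, move the point at $u_l$ to $u_{l-1}$. This transforms $S\cup\{t_i\}$ into $S\cup\{z\}$ without any collision of points. Theorem 3.1 gives

$$0\le\partial_{t_j}\log P(S\cup\{t_i\})-\partial_{t_j}\log P(S\cup\{z\})\le\int_z^{t_i}\frac{4\,du}{(t_j-u)^2}\le\frac4{t_j-t_i}.$$

By (3.8), $0\le b_j\le4$. The case $t_j<t_i$ follows by reflection.

Finally, write $2m-1=4q+r$ with $r\in\{1,3\}$. By convexity, $\sum_jb_j^2\le16q+r^2=8m-7$. □

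**Lemma 3.3.** *If $m=2$, the coefficients in Lemma 3.2 satisfy $\sum_jb_j^2\le6$.*

**Proof.** We may assume that $|S|\ge2$. Since $\sum_jb_j=3$ and $(7/3)^2+(2/3)^2<6$, it suffices to show that $b_j\le7/3$. By reflection we need only consider points to the right of $x=t_i$.

We apply Gaussian elimination to the matrix $H$ in (2.7). For a finite set $U$ put $\tau^-=\infty$ at its first point. For consecutive points $u<y$ at distance $h$ define

$$\vartheta=\frac h{h+3\tau^-(u)}\in[0,1],\qquad\tau^-(y)=\frac h3-\frac{(h/6)^2}{\tau^-(u)+h/3}=\frac h3\Big(1-\frac\vartheta4\Big).$$

The pivot at an interior point $u$ is $\tau^-(u)+h/3$. Thus, with $U^-=U\cap(-\infty,y]$,

$$\partial_y\log P(U^-)=\frac{2+\vartheta}h,\qquad\tau^-(y)\ge\frac h4,\qquad p^-:=\partial_y\tau^-(y)=\frac13-\frac{2\vartheta-\vartheta^2}{12}\in\Big[\frac14,\frac13\Big].\tag{3.9}$$

Define $U^+$ and $\tau^+$ in the same way from the right, and put $p^+=-\partial_y\tau^+(y)\in[1/4,1/3]$. For an interior point $y$, elimination from both ends gives

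$$P(U)=P(U^-)P(U^+)\{\tau^-(y)+\tau^+(y)\}.$$

Now let $U=S\cup\{x\}$, let $y$ be the right neighbour of $x$, and put $h=y-x$. A tilde marks quantities computed for $S$. With all $\tau$'s evaluated at $y$, we obtain

$$\frac{P(U)}{P(S)}=\frac{P(U^-)}{P(S^-)}\cdot\frac{\tau^-+\tau^+}{\tilde\tau^-+\tau^+}.\tag{3.10}$$

Both denominators on the right are omitted if $x$ is the first point of $U$. The second factor is omitted if $y$ is the last point.

The coefficient belonging to $y$ is obtained by applying $h\,\partial_y\log$ to (3.10). If $x$ is the first point, the first factor contributes 2. Otherwise let $h_0$ be the gap to the left of $x$. By (3.9), $\vartheta\le h/(h+3h_0/4)\le2h/(h+h_0)$, so the contribution is

$$2+\vartheta-\frac{h(2+\tilde\vartheta)}{h+h_0}\le2.$$

The second factor contributes

$$\frac{h(p^--p^+)}{\tau^-+\tau^+}+\frac{h(p^+-\tilde p^-)}{\tilde\tau^-+\tau^+}\le4\Big(\frac13-p^+\Big)+4\Big(p^+-\frac14\Big)=\frac13,$$

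and this bound remains true if terms are omitted. So the coefficient belonging to $y$ is at most $7/3$.

The points $u>y$ enter (3.10) only through $\tau^+$. Translation invariance and homogeneity give $\sum_{u>y}(u-x)\partial_u\tau^+=hp^++\tau^+$. The coefficients of these points are nonnegative, and their sum is at most $(hp^++\tau^+)/(\tau^-+\tau^+)\le4/3$. □

The last lemma of this section is an inequality of the type of Efron and Stein (1981) for determinantal distributions. Bounds of this kind also follow from the spectral gap theorem of Anari, Liu, Oveis Gharan and Vinzant (2019); see Pemantle and Peres (2014) for related concentration results. We give a direct proof of the version needed here.

**Lemma 3.4.** *Let $C$ be a nonnegative definite $n\times n$ matrix, and let $J\subset\{1,\dots,n\}$ be random with probabilities $\det C_J/\det(I+C)$. For every real function $q$ on the subsets of $\{1,\dots,n\}$,*

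$$\operatorname{Var}q(J)\le E\sum_{i\in J}\{q(J)-q(J\setminus\{i\})\}^2,\qquad\operatorname{Var}q(J)\le E\sum_{i\notin J}\{q(J\cup\{i\})-q(J)\}^2.$$

**Proof.** The $n\times2n$ matrix $O=(I+C)^{-1/2}(C^{1/2},I)$ has orthonormal rows. Denote its columns by $o_1,\dots,o_{2n}$, and put

$$\psi(x)=(n!)^{-1/2}\det(o_{x_1},\dots,o_{x_n}),\qquad x\in\{1,\dots,2n\}^n.$$

By the Cauchy–Binet formula, $\psi^2$ is a probability function under which $J(x)=\{x_1,\dots,x_n\}\cap\{1,\dots,n\}$ has the stated distribution.

Let $\Pi_k$ be the orthogonal projection $O^TO$ acting on the variable $x_k$, and put $u(x)=q(J(x))\psi(x)$. The projections commute, and $u$ is antisymmetric. The antisymmetric functions in the range of $\Pi_1\cdots\Pi_n$ are the multiples of $\psi$. Hence

$$\operatorname{Var}q(J)=\|u\|^2-\langle u,\psi\rangle^2=\langle u,(I-\Pi_1\cdots\Pi_n)u\rangle\le\sum_k\|(I-\Pi_k)u\|^2.$$

The function $q_k(x)=q(\{x_l:l\ne k\}\cap\{1,\dots,n\})$ does not depend on $x_k$, so $(I-\Pi_k)(q_k\psi)=0$. The last sum is therefore at most $\sum_k\|u-q_k\psi\|^2$, which is the first bound.

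If $C$ is nonsingular, the complement of $J$ has the distribution belonging to $C^{-1}$. This gives the second bound, and the singular case follows by continuity. □

# 4 $D$-optimal designs for smoothing splines

By (2.4), $P_\lambda(cT+d)=c^{d_n}P_{\lambda/c^{2m-1}}(T)$ for $c>0$. So there is no loss of generality in working on $[-1,1]$. Let $\mathcal T$ denote the open simplex of designs with $-1=t_1<\dots<t_n=1$, and put $\Phi(T)=\log\det M(T)$.

**Theorem 4.1.** *Let $n>m\ge1$ and $\lambda\ge0$. Then $D$-optimal designs exist, and they are the maximizers of $\Delta(T)^{2(n-m-1)}P(T)P_\lambda(T)$ in $\mathcal T$. Assume in addition that one of the following conditions holds:*

*(i) $\lambda=0$;*

*(ii) $n\ge(11m-4)/3$;*

*(iii) $m\le2$.*

*Then $\Phi$ is strictly concave on $\mathcal T$. The $D$-optimal design $T^*$ is unique, it is the only stationary point of $\Phi$ in $\mathcal T$, and $t^*_{n+1-i}=-t_i^*$ for $i=1,\dots,n$.*

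**Proof.** By Lemma 2.1, $\det M(T)$ is a polynomial in the ordered points. It is positive for distinct points and vanishes when two points merge, so the maximum is attained. By (2.4) and homogeneity it increases strictly under dilation, and it is invariant under translation. Every maximizer therefore lies in $\mathcal T$.

It now suffices to prove concavity. Indeed, if $\Phi$ were affine on a segment, the polynomial $e^\Phi$ would be constant on the whole line through this segment. This is impossible, because it vanishes on the boundary of $\mathcal T$. So concavity implies strict concavity and uniqueness. Symmetry then follows from invariance under reflection.

Let $v_1=v_n=0$. Let $S$ be a random subset of $T$ with probabilities $\lambda^{n-|S|}P(S)/P_\lambda(T)$, $|S|\ge m$. Differentiating (2.3) and (2.4) twice, we obtain

$$\Phi''=-2(n-m-1)\|a\|^2-W(T)-E\,W(S)+\operatorname{Var}g(S),\tag{4.1}$$

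where $W\ge0$ by (3.7) and Theorem 3.1.

(i) If $\lambda=0$, then $S=T$ and the variance vanishes.

(ii) By (2.5), the set $T\setminus S$ has the distribution of Lemma 3.4 with $C=\lambda\Omega$. Let $\beta$ be an upper bound for the sums $\sum_jb_j^2$ in Lemma 3.2. The two parts of Lemma 3.4 and the Cauchy–Schwarz inequality give

$$\operatorname{Var}g(S)\le\beta\,E\sum_{i\notin S,\ j\in S}a_{ij}^2,\qquad\operatorname{Var}g(S)\le2\beta\,E\sum_{i,j\in S,\ i<j}a_{ij}^2.$$

The two sums run over disjoint collections of pairs. Adding half of the second inequality to the first yields

$$\operatorname{Var}g(S)\le\tfrac23\beta\|a\|^2.$$

Hence $\Phi''\le0$ whenever

$$3(n-m-1)\ge\beta.\tag{4.2}$$

With $\beta=8m-7$ this is condition (ii).

(iii) For $m=1$, condition (ii) covers $n\ge3$, and for $n=2$ the set $\mathcal T$ is a single point. For $m=2$, Lemma 3.3 allows $\beta=6$, so (4.2) covers $n\ge5$. Two cases remain.

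Let $m=2$, $n=3$ and $T=\{-1,x,1\}$. Then $P=\frac23(1-x^2)^2$ and $P_\lambda=P+\lambda(6+2x^2)$. Differentiating with respect to $x$, we find

$$(\log P_\lambda)''\le\frac{P_\lambda''}{P_\lambda}\le\max\Big\{\frac{12x^2-4}{(1-x^2)^2},\ \frac23\Big\}<\frac{4+4x^2}{(1-x^2)^2}=-(\log P)''.$$

Thus $\Phi''<0$.

Let $m=2$ and $n=4$. Since $\operatorname{Var}g(S)\le E(g(S)-c)^2$ for any constant $c$, it suffices by (4.1) to find $c$ such that

$$(g(S)-c)^2\le2\|a\|^2+W(T)+W(S)\qquad\text{whenever }|S|\ge2.\tag{4.3}$$

Put $\alpha_i=a_{i,i+1}$ and $\theta=(\log\det H)'$. We have $36\det H=4(h_1+h_2)(h_2+h_3)-h_2^2$, and therefore

$$\theta=(1+r)(a_{13}+a_{24})-2r\alpha_2,\qquad r=\frac{h_2^2}{36\det H}\in\Big[0,\frac13\Big].\tag{4.4}$$

The $2\times2$ matrix $H$ is positive definite and linear in $T$, so $-(\log\det H)''=\operatorname{tr}\{(H^{-1}H')^2\}\ge\theta^2/2$. By (2.7),

$$g(T)=2\sum\alpha_i+\theta,\qquad W(T)\ge2\sum\alpha_i^2+\theta^2/2.$$

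We choose $c=\sum\alpha_i+\theta/3$ and apply the Cauchy–Schwarz inequality in three cases.

If $S=T$, then

$$(g(S)-c)^2=\Big(\sum\alpha_i+\frac23\theta\Big)^2\le\Big(\frac12+\frac49\Big)\Big(6\sum\alpha_i^2+\theta^2\Big),$$

which implies (4.3).

Next let $|S|=2$, or let $S$ be a triple containing $t_1$ and $t_4$. Each $a_{ij}$ with $i<j$ is a convex combination of $\alpha_i,\dots,\alpha_{j-1}$, and $a_{14}=0$. Hence $g(S)-c=\sum e_i\alpha_i-\theta/3$ with $|e_i|\le1$. Thus

$$(g(S)-c)^2\le\Big(\frac34+\frac29\Big)\Big(4\sum\alpha_i^2+\frac{\theta^2}2\Big),$$

which implies (4.3).

Finally let $S=\{t_1,t_2,t_3\}$; the last triple follows by reflection. Here $g(S)=2\alpha_1+2\alpha_2+a_{13}$ and $W(S)=2\alpha_1^2+2\alpha_2^2+a_{13}^2$. By (4.4),

$$g(S)-c=\alpha_1+\Big(1+\frac{2r}3\Big)\alpha_2-\alpha_3+\frac{2-r}3a_{13}-\frac{1+r}3a_{24}.$$

The right side of (4.3) is at least $6\alpha_1^2+6\alpha_2^2+4\alpha_3^2+3a_{13}^2+2a_{24}^2$. So (4.3) follows from

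$$\frac16+\frac{(11/9)^2}6+\frac14+\frac{(2/3)^2}3+\frac{(4/9)^2}2=\frac{887}{972}<1.\qquad\square$$

The next result does not require uniqueness. Let $T^\circ=\{t_1^\circ<\dots<t_n^\circ\}$ be the set of Gauss–Lobatto points. It consists of $\pm1$ and the zeros of the derivative of the Legendre polynomial of degree $n-1$. This design maximizes $\Delta$ on $\mathcal T$, and its empirical distribution converges to the arcsine law [see Szegő (1975)].

**Theorem 4.2.** *Let $n\ge m+2$ and $\lambda\ge0$. Every $D$-optimal design $T^*$ satisfies*

$$\sum_{i<j}\Big(\log\frac{t_j^*-t_i^*}{t_j^\circ-t_i^\circ}\Big)^2\le\frac{8mn}{(n-m-1)^2},\qquad\max_i|t_i^*-t_i^\circ|\le\frac{8\sqrt m}{n-m-1}.\tag{4.5}$$

*In particular, if $(n-m)/\sqrt m\to\infty$, the empirical distribution of $T^*$ converges to the arcsine law for any sequence of smoothing parameters. If $n\ge m+6$, then*

$$\Big(\frac{\det M(T^\circ)}{\det M(T^*)}\Big)^{1/n}\ge\exp\Big(-\frac{8m}{n-m-5}\Big).\tag{4.6}$$

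**Proof.** Put $\kappa=2(n-m-1)$, $v_i=t_i^\circ-t_i^*$ and $r_{ij}=(t_j^\circ-t_i^\circ)/(t_j^*-t_i^*)$. Sums without indices run over $i<j$.

At $T^*$ let $\omega_{ij}=w_{ij}(T^*)+E\,w_{ij}(S)$, where $S$ is the random set in (4.1) and $w_{ij}(S)=0$ unless $i,j\in S$. By Theorem 3.1 and (3.7),

$$0\le\omega_{ij}\le8,\qquad\sum\omega_{ij}^2\le8\cdot2d_n\le32mn.\tag{4.7}$$

The derivatives in direction $v$ of $\Phi$ at $T^*$ and of $\log\Delta$ at $T^\circ$ vanish. This means that

$$\sum(\kappa+\omega_{ij})(r_{ij}-1)=0,\qquad\sum(1-1/r_{ij})=0.\tag{4.8}$$

For $Q=\sum(r_{ij}-1)^2/r_{ij}$ it follows that

$$\kappa Q=\sum\omega_{ij}(1-r_{ij})\le\sum_{r_{ij}<1}\omega_{ij}\frac{1-r_{ij}}{\sqrt{r_{ij}}}\le(32mn\,Q)^{1/2}.$$

Hence $Q\le8mn/(n-m-1)^2$. The first bound in (4.5) follows from $(\log r)^2\le(r-1)^2/r$.

All distances between design points are at most 2, so $\sum(v_i-v_j)^2\le4Q$. Since $v_1=0$, we have for $k\ne1$

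$$\sum(v_i-v_j)^2\ge v_k^2+\sum_{l\ne1,k}\{v_l^2+(v_l-v_k)^2\}\ge\frac n2v_k^2.$$

This gives the second bound in (4.5), and with it the limit distribution.

For (4.6) put $x_{ij}=1/r_{ij}-1$. By (2.4) there is an index set $S$ with $|S|\ge m$ such that

$$P_\lambda(T^*)/P_\lambda(T^\circ)\le P(S^*)/P(S^\circ),$$

where $S^*\subset T^*$ and $S^\circ\subset T^\circ$ are the corresponding sets of points. Now let $\omega_{ij}=w_{ij}(T^\circ)+w_{ij}(S^\circ)$; these numbers again satisfy (4.7). We bound the concave function $\log P$ by its tangents at $T^\circ$ and $S^\circ$, and use $\sum x_{ij}=0$ from (4.8). This yields

$$\Phi(T^*)-\Phi(T^\circ)\le\sum\big[\kappa\{\log(1+x_{ij})-x_{ij}\}+\omega_{ij}x_{ij}\big].$$

For $0\le\omega\le8<\kappa$, the maximum of a summand over $x>-1$ is

$$-\kappa\log(1-\omega/\kappa)-\omega\le\frac{\omega^2}{2(\kappa-8)}.$$

Therefore $\Phi(T^*)-\Phi(T^\circ)\le8mn/(n-m-5)$. □

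We close this section by showing that concavity for all $\lambda$ requires $n-m$ to grow linearly with $m$. The result does not say that uniqueness fails.

**Proposition 4.3.** *Let $n>m\ge4$ and $(m-3)^2>2(n-m+2)(n-4)$. Then $\Phi$ is not concave on $\mathcal T$ for all sufficiently large $\lambda$. For large $m$ the assumption holds whenever $m<n\le4m/3$.*

**Proof.** As $\lambda\to\infty$, the distribution of $S$ in (4.1) converges to the distribution on $m$-point subsets with probabilities proportional to $\Delta(S)^2$. For these subsets $W(S)\le2\|a\|^2$, and $W(T)\le4\|a\|^2$ by Theorem 3.1. It therefore suffices to find $T$ and $v$ such that, under this distribution,

$$\operatorname{Var}g(S)>2(n-m+2)\|a\|^2.\tag{4.9}$$

Take the four outer points $\pm1$ and $\pm(1-\epsilon)$, with $v_i=0$. Give the other $n-4$ points the value $v_i=1$. Place them at $m-3$ locations which form a symmetric subset of $[-\delta,\delta]$, using each location at least once. Repeated points cause no difficulty: $a_{ij}=0$ for two inner points, so both sides of (4.9) are continuous when repeated points are slightly separated.

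There are $m+1$ locations in all, and $S$ omits exactly one of them. The weight of omitting an outer point is of order $\epsilon^2$, and that of omitting an inner location is $O(\epsilon^4)$. By symmetry, each outer point is omitted with limiting probability $1/4$ as $\epsilon\to0$.

If we then let $\delta\to0$, the number $a_{ij}$ for an inner and an outer point tends to $1$ for a left outer point and to $-1$ for a right one. Hence $g(S)$ tends to $\pm2(m-3)$ with equal probabilities, and $\|a\|^2\to4(n-4)$. The assumption now gives (4.9). □

# 5 Some examples

**Example 5.1.** For the cubic smoothing spline ($m=2$), Theorem 4.1 applies for every $n\ge3$ and every $\lambda\ge0$. It is therefore enough to search among symmetric designs, and any stationary point is the global optimum.

For $n=3$ the $D$-optimal design is $\{-1,0,1\}$ for every $\lambda$. For $n=4$ it has the form $\{-1,-x,x,1\}$. If $\lambda=0$, formulas (2.3) and (2.7) show that $x$ maximizes $x^3(1-x)^6(1+x)^2(1+2x)$. So $x\approx0.401$ is the positive root of $24x^3+19x^2-4x-3$.

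**Example 5.2.** Dette, Melas and Pepelyshev (2011) tabulate numerical $D$-optimal designs for $m=1,2$ and $\lambda=0,\,0.01,\,0.1$. By Theorem 4.1 the optimum is unique in each of these cases. Table 1 compares the range of their positive interior points with the Gauss–Lobatto points.

**Table 1:** *Positive interior points of the $D$-optimal and Gauss–Lobatto designs*

| $n$ | $D$-optimal designs | Gauss–Lobatto design |
|---|---|---|
| 6 | 0.26–0.28, 0.73–0.75 | 0.285, 0.765 |
| 8 | 0.20–0.21, 0.57–0.59, 0.85–0.87 | 0.209, 0.592, 0.872 |
| 10 | 0.16, 0.46–0.48, 0.72–0.74, 0.91–0.92 | 0.165, 0.478, 0.739, 0.920 |

Theorem 4.2 shows that, for fixed $m$, the difference is $O(1/n)$ uniformly in $\lambda$. It also shows that the single design $T^\circ$ has $D$-efficiency $1-O(1/n)$ for all $\lambda$ simultaneously. The reason is visible in (2.3): the normalization of the basis (2.1) contributes a power of the Vandermonde determinant which dominates the other two factors as $n$ grows.
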